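# Short Proofs of Capacity Bounds for the Multiple Access Diamond Channel with Cooperating Base Stations, and a Correction to the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central processor is connected by noiseless links to several base stations, which confer for one round and then transmit to one user over a discrete memoryless multiple access channel. We give short, self-contained proofs of the capacity bounds of Dikshtein, Saeedi Bidokhti and Shamai (2022), for any number of base stations. Their three upper bounds follow in full from one chain-rule expansion. Their lower bound, presented in a section on symmetric networks but stated without a symmetry hypothesis, is false in that generality. We prove it for symmetric networks, and for arbitrary networks under the rate-splitting constraints from which it was derived. The proof counts reliable codeword tuples in expectation, and uses no binning, covering lemma or second-moment estimate on the codebook.

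## I. Introduction

In the downlink of a cloud radio access network, a central processor (CP) controls several base stations (BSs) through links of limited capacity. With one user, this is the multiple access diamond channel. Dependent inputs can increase the rate over the multiple access channel (MAC), but describing them to separate BSs uses up link capacity.

Traskov and Kramer [2] studied this tradeoff with correlated codewords. Kang, Liu and Chong [3] and Saeedi Bidokhti and Kramer [4], [5] added a common superposition layer, and derived upper bounds with Ozarow's auxiliary-output technique [6]. More than two relays were treated in [7]. Conferencing between two relays was considered by Zhao, Ding and Khisti [8] and by Wang, Wigger and Zaidi [9]. The main result of Dikshtein, Saeedi Bidokhti and Shamai [1] is a pair of bounds for three conferencing relays [1, Thms. 3 and 4]. They also give two upper bounds for two relays [1, Thms. 1 and 2].

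The achievability proofs in [1], [3], [7], [9] search a bin for a jointly typical tuple of codewords. This requires a covering lemma. It also makes the transmitted index depend on the codebook, which calls for a further argument in the decoding analysis; see [7, App. A] and [10]. The converse in [1] passes through a multi-letter bound, a data-processing lemma for conditional total correlation, and a separate single-letterization for each theorem.

In this work we shorten both arguments.

- **Upper bounds.** We reveal to the user the conference, an auxiliary output and some of the inputs, in that order. The resulting inequality gives Theorems 1, 2 and 4 of [1].
- **Lower bound.** We fix a decoder for all index tuples, count the tuples that it decodes reliably, and only then label these with messages. This proves Theorem 3 of [1] when the links and the MAC are symmetric. For other networks its link conditions are insufficient, and we prove it under the rate-splitting conditions instead.

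Several ingredients are borrowed. The auxiliary variables of the converse are those of [1], which combines [5], [6] with Willems' use of the conference as an auxiliary variable [11]. Inequalities indexed by partitions also occur in dependence balance bounds [12], [13]. The superposition codebook is that of [3], [4]. The sketch in [4] already labels jointly typical pairs without bins, but omits the error analysis. Threshold decoding, change of measure and expurgation are classical, and likelihood ratios replace covering lemmas in other ways in [14], [15].

## II. Problem Formulation

There are $K\ge2$ BSs, indexed by $[K]=\{1,\dots,K\}$. The link from the CP to BS $j$ has capacity $C_{jj}$, and the link from BS $j$ to BS $k\ne j$ has capacity $C_{kj}$. The MAC is $P_{Y|\mathbf X}$, where $\mathbf X=(X_1,\dots,X_K)$. Alphabets are finite and logarithms are to base 2.

A $(2^{nR},n)$ code conveys a uniform message $M$ in three phases, using indices $W_{kj}$ with at most $2^{nC_{kj}}$ values.

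1. The CP sends each BS $j$ a function $W_{jj}$ of $M$.
2. Each BS $j$ sends each BS $k\ne j$ a function $W_{kj}$ of $W_{jj}$.
3. Each BS $k$ transmits a function $X_k^n$ of $(W_{k1},\dots,W_{kK})$.

The user estimates $M$ from $Y^n$. The capacity $C^\star$ is the supremum of the rates at which the average error probability $P_e^{(n)}$ can tend to zero.

We write $X_S=(X_k)_{k\in S}$, and $r(S)=\sum_{k\in S}r_k$ for a rate vector $r$. For $S\subseteq[K]$, define
$$c(S)=\sum_{j\in S}C_{jj}+\sum_{j\in[K]\setminus S}\ \sum_{k\ne j}C_{kj}.$$

The network is *symmetric* if both of the following hold.

- The links are symmetric: $C_{jj}=C$ and $C_{kj}=C_0$ for all $k\ne j$.
- The MAC is symmetric: the input alphabets coincide, and a cyclic shift of the inputs changes the channel law only by a fixed relabeling of the output.

We keep the theorem numbers of [1] and read its statements as follows. Maxima and minima are suprema and infima, since the auxiliary alphabets are not bounded in size. Upper bounds are non-strict, as they must be when all links have capacity zero. In Theorem 3, link indices range over $[3]$. In Theorem 4, the distributions involve all three inputs, the first sum is over $[3]$, and the conference sum is over the links leaving the BSs in $S^c$, as in its derivation.

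## III. The Case of 2 Relays

**Theorem 1.** For $K=2$,
$$C^\star\le\sup_{P_{U\mathbf X}}\ \inf_{P_{V|U\mathbf XY}}\beta_1,$$
where
$$\beta_1=\min\left\{\begin{aligned}
&I(\mathbf X;Y),\\
&c(S)+I(X_{S^c};Y|U,X_S),\qquad S\subseteq[2],\\
&\tfrac12\big[C_{11}+C_{22}+C_{12}+C_{21}+I(\mathbf X;Y|U,V)\\
&\qquad+I(X_1;V|U,X_2)+I(X_2;V|U,X_1)\big].
\end{aligned}\right.$$

**Remark 1.** The four sets $S$ give the four cut terms of [1, Thm. 1]. That theorem optimizes over $P_{U|\mathbf X}$ after the auxiliary channel is chosen. By the max–min inequality, the order above implies it.

**Theorem 2.** For $K=2$,
$$C^\star\le\sup_{P_{\mathbf X}}\ \inf_{P_{V|Y}}\ \sup_{P_{UT|\mathbf X}}\beta_2,$$
where
$$\beta_2=\min\left\{\begin{aligned}
&I(\mathbf X;Y),\\
&c(S)+I(X_{S^c};Y|U,T,X_S),\qquad S\subseteq[2],\\
&C_{11}+C_{22}-I(\mathbf X;V|U,T)\\
&\qquad+I(X_1;V|U,T,X_2)+I(X_2;V|U,T,X_1).
\end{aligned}\right.$$

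Both theorems are proved in Appendices A and B.

## IV. The Case of 3 or More Relays

The theorems of this section hold for every $K\ge2$. The setting of [1] is $K=3$.

### A. Lower Bound

The CP gives a common index to all BSs and a private index to each one. It uses only those index tuples that the user can decode reliably.

Let $\Omega=\{0\}\cup[K]$ and $\Gamma(U_S)=\sum_{k\in S}H(U_k)-H(U_S)$. Fix a pmf $P_{U_\Omega}$, input maps $X_k=x_k(U_0,U_k)$, and nonnegative rates $R,R_0,\dots,R_K$. The coding conditions of [1, Thm. 3] are that, for every nonempty $S\subseteq\Omega$,
$$\Gamma(U_S)+\mathbb 1\{S=\Omega\}R<\sum_{k\in S}R_k<\Gamma(U_S)+I(U_S;U_{\Omega\setminus S},Y).\tag{1}$$
With $\rho_0=R_0$ and $\rho_k=R_k-I(U_0;U_k)$ for $k\in[K]$, its link conditions are
$$\rho_0+\rho_k\le\sum_{j\in[K]}C_{kj}\quad(k\in[K]),\qquad \rho(\Omega)\le\sum_{j\in[K]}C_{jj}.\tag{2}$$

Condition (1) allows some $\rho_k$ to be negative. We therefore take the index rates to be
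$$r_k=\max\{\rho_k,0\}\quad(k\in[K]),\qquad r_0=\rho_0+\sum_{k\in[K]}\min\{\rho_k,0\}.\tag{3}$$
Thus $r=\rho$ when no $\rho_k$ is negative.

Call $r$ *routable* if it splits into nonnegative rates, $r_0=\sum_{j\in\Omega}R_{0j}$ and $r_k=\sum_{j\in[K]}R_{kj}$, such that for every $j\in[K]$,
$$R_{00}+\sum_{k\in\Omega}R_{kj}\le C_{jj},\qquad R_{0j}+R_{kj}\le C_{kj}\quad(k\in[K]\setminus\{j\}).\tag{4}$$
For $K=3$, these are the nine link inequalities in the appendix "Coding Scheme" of [1].

**Theorem 3.** Suppose that (1) holds. Then $R$ is achievable, with vanishing maximal error probability, in each of the following cases:

(a) the network is arbitrary and $r$ is routable;

(b) the network is symmetric and (2) holds.

The proof is in Appendices C and D. Part (b) is the statement of [1, Thm. 3] for symmetric networks. It requires no symmetry of the pmf, the maps or the rates. The symmetry of the network cannot be omitted.

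**Proposition 1.** For $K=3$, conditions (1) and (2) do not imply that $R$ is achievable. This remains so if only the MAC, or only the links, are assumed symmetric.

The examples are in Appendix E. They show that the elimination leading from (4) to (2) in [1] loses constraints.

### B. Upper Bound

**Theorem 4.** For every network of Section II,
$$C^\star\le\sup_{P_{\mathbf X}}\ \inf_{P_{V|Y}}\ \sup_{P_{UT|\mathbf X}}\beta_4,$$
where
$$\beta_4=\min\left\{\begin{aligned}
&I(\mathbf X;Y),\\
&c(S)+I(X_{S^c};Y|U,T,X_S),\qquad S\subseteq[K],\\
&\sum_{j}C_{jj}-(K-1)I(\mathbf X;V|U,T)+\sum_{k}I(X_{[K]\setminus\{k\}};V|U,T,X_k).
\end{aligned}\right.$$

The choice $S=[K]$ gives the term $\sum_jC_{jj}$. The proof is in Appendices A and B.

## V. Conclusions and Discussion

For discrete memoryless MACs and one conferencing round, the upper bounds of [1] are consequences of one inequality, Lemma 1 below. The auxiliary variables are unchanged. The saving is that the links enter in a single line, (10), and that the cut terms and the Ozarow term need no separate derivations.

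The lower bound becomes simpler because there is only one user. In Marton's broadcast coding, almost every pair of messages needs a suitable pair of codewords, which is a covering problem. Here any $2^{nR}$ reliable tuples form a code, so their expected number is all that matters. The bins, dictionaries and covering lemma of [1] are then unnecessary, and the decoding analysis concerns a fixed index tuple.

The unrestricted statement of [1, Thm. 3] is false, and Theorem 3 is the replacement that we prove. We have not re-examined Corollary 1 or the Gaussian evaluations of [1].

## Appendix

### A. A Single-Letter Inequality

**Lemma 1.** Fix a $(2^{nR},n)$ code and let $\epsilon_n=1/n+RP_e^{(n)}$. There is a pmf $P_{U\mathbf X}$ with $R-\epsilon_n\le I(\mathbf X;Y)$ and the following property. For every channel $P_{V|U\mathbf XY}$ there is a $P_{T|U\mathbf X}$ such that, under $P_{U\mathbf X}P_{T|U\mathbf X}P_{Y|\mathbf X}P_{V|U\mathbf XY}$,
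$$R-\epsilon_n\le c(S)+I(\mathbf X;V|U,T)-\sum_{J\in\pi}I(X_J;V|U,T)+I(\mathbf X;Y|U,T,V,X_S)\tag{5}$$
for every $S\subseteq[K]$ and every partition $\pi$ of $S$.

**Proof.** Let $B_j=(W_{kj})_{k\ne j}$ be what BS $j$ sends in the conference, and let $B=(B_1,\dots,B_K)$. Write $\mathbf X_i$ for the input tuple at time $i$. Generate $V_i$ by applying the auxiliary channel to $((B,i),\mathbf X_i,Y_i)$, independently over $i$. With $Q$ uniform on $[n]$ and independent of everything else, put
$$U=(B,Q),\qquad T=V^{Q-1},\qquad(\mathbf X,Y,V)=(\mathbf X_Q,Y_Q,V_Q).$$
The law $P_{U\mathbf X}$ depends only on the code. Fano's inequality and memorylessness give
$$n(R-\epsilon_n)\le I(M;Y^n)\le nI(\mathbf X;Y).$$

Given $M$, the pairs $(Y_i,V_i)$ are independent, and the law of the $i$th pair depends on $M$ only through $(B,\mathbf X_i)$. This gives the stated factorization. Together with the chain rule, it also gives
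$$I(M;V^n|B)=\sum_iI(\mathbf X_i;V_i|B,V^{i-1})=nI(\mathbf X;V|U,T),\tag{6}$$
$$I(X_J^n;V^n|B)\ge\sum_iI(X_{J,i};V_i|B,V^{i-1})=nI(X_J;V|U,T),\tag{7}$$
$$\begin{aligned}
I(M;Y^n|B,V^n,X_S^n)&\le\sum_i\big[H(Y_i|B,V^i,X_{S,i})-H(Y_i|B,V^i,\mathbf X_i)\big]\\
&=nI(\mathbf X;Y|U,T,V,X_S).
\end{aligned}\tag{8}$$

Now reveal $B$, $V^n$, $X_S^n$ and $Y^n$, in that order. Since $B$ and $X_S^n$ are functions of $M$,
$$n(R-\epsilon_n)\le H(B)+I(M;V^n|B)+H(X_S^n|B,V^n)+I(M;Y^n|B,V^n,X_S^n).\tag{9}$$
By subadditivity, the third term is at most
$$\sum_{J\in\pi}\big[H(X_J^n|B)-I(X_J^n;V^n|B)\big].$$
Finally, $X_j^n$ is a function of $(W_{jj},B)$, and $B_j$ is a function of $W_{jj}$. Hence
$$H(B)+\sum_{J\in\pi}H(X_J^n|B)\le\sum_{j\in[K]}H(B_j)+\sum_{j\in S}H(W_{jj}|B_j)\le nc(S).\tag{10}$$
Substituting (6)–(8) and (10) into (9) proves (5). ∎

### B. Proof of Theorems 1, 2 and 4

In (5), take $\pi=\{S\}$, or the empty partition if $S=\emptyset$. The chain rule gives
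$$R-\epsilon_n\le c(S)+I(X_{S^c};Y,V|U,T,X_S).\tag{11}$$
The partition of $[K]$ into singletons gives
$$R-\epsilon_n\le c([K])-(K-1)I(\mathbf X;V|U,T)+\sum_kI(X_{[K]\setminus\{k\}};V|U,T,X_k).\tag{12}$$

*Theorems 2 and 4.* For an auxiliary channel $P_{V|Y}$, the variable $V$ can be deleted from (11). Thus the code determines a $P_{\mathbf X}$ such that, for every $P_{V|Y}$, some $P_{UT|\mathbf X}$ satisfies $R-\epsilon_n\le\beta_4$. So $R-\epsilon_n\le\sup\inf\sup\beta_4$, and letting $n\to\infty$ proves Theorem 4. Theorem 2 is the case $K=2$.

*Theorem 1.* For $K=2$, add (12) to the case $S=\emptyset$ of (11):
$$2(R-\epsilon_n)\le c(\emptyset)+c([2])+I(\mathbf X;Y|U,T,V)+I(X_1;V|U,T,X_2)+I(X_2;V|U,T,X_1).$$
Because $T-(U,\mathbf X)-(Y,V)$ is a Markov chain, deleting $T$ cannot decrease any of these terms. This gives the last term of $\beta_1$. The cut terms follow by applying (11) with a constant $V$, which leaves $P_{U\mathbf X}$ unchanged, and deleting $T$ in the same way. Hence $R-\epsilon_n\le\beta_1$ for one $P_{U\mathbf X}$ and all auxiliary channels. Let $n\to\infty$. ∎

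### C. Coding Scheme

**Lemma 2.** Suppose that (1) holds. Then $r_0>0$. Moreover, let $N_k$, $k\in\Omega$, be positive integers with $nr_k-O(1)\le\log N_k\le nr_k$. For large $n$ there are codewords $x_k^n(a_0,a_k)$, a decoder, and at least $2^{nR}$ tuples $a\in\prod_{k\in\Omega}[N_k]$ whose maximal decoding error probability tends to zero.

**Proof.** Let $p$ be the joint pmf of $(U_\Omega,Y)$, with letters $u_0$ of probability zero discarded. Complements are taken in $\Omega$. Put
$$q_0(u)=p(u_0),\qquad q_k(u)=p(u_k|u_0)\quad(k\in[K]),\qquad q_S=\prod_{k\in S}q_k.$$
Subtracting $\sum_{k\in S\setminus\{0\}}I(U_0;U_k)$ from (1) gives
$$\mathbb E\log\frac{p(U_S)}{q_S(U_\Omega)}+\mathbb 1\{S=\Omega\}R<\rho(S)<\mathbb E\log\frac{p(U_S|U_{S^c},Y)}{q_S(U_\Omega)}.\tag{13}$$
When $0\in S$, the left expectation is a relative entropy. Taking $S=\{0\}\cup\{k:\rho_k<0\}$ therefore shows that $r_0=\rho(S)>0$.

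Let $\mathcal F$ consist of $\Omega$ and the nonempty subsets of $\{k\in[K]:r_k>0\}$. Then $|\mathcal F|\le2^K$, and $r(S)=\rho(S)$ for $S\in\mathcal F$.

From now on, $u$ and $y$ are sequences of length $n$, and $p$ and $q_S$ denote the $n$-fold products. For $\delta>0$, define
$$\mathcal A=\big\{(u,y):\ p(u,y)>0,\ \ q_S(u)\le2^{-n(r(S)+\delta)}p(u_S|u_{S^c},y)\ \text{ for all }S\in\mathcal F\big\},$$
$$L(u)=p(u)/q_\Omega(u),\qquad\lambda=2^{n(r(\Omega)-R-\delta)}.$$
By (13) and the weak law of large numbers, we can fix $\delta$ so small that $p(\mathcal A)\to1$ and $p(L\le\lambda)\to1$.

*Codebook generation.* Draw $N_0$ independent sequences $U_0^n(a_0)$ from $q_0$. Given these, draw independently, for each $a_0$ and $k\in[K]$, $N_k$ sequences $U_k^n(a_0,a_k)$ from $p(u_k|U_0^n(a_0))$. Let $\mathsf P$ be the law of this codebook. Each tuple $a$ selects $K+1$ sequences, denoted by $\mathbf U(a)$, with joint law $q_\Omega$. BS $k$ applies $x_k$ letter by letter to $U_0^n(a_0)$ and $U_k^n(a_0,a_k)$.

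*Decoder.* The user outputs the unique $b$ with $(\mathbf U(b),Y^n)\in\mathcal A$, and fails if there is no unique such $b$. For a given codebook, let $e(a)$ be the error probability when $a$ is sent.

*Analysis of one tuple.* Fix $a$, and define a second law on codebooks by
$$d\tilde{\mathsf P}=L(\mathbf U(a))\,d\mathsf P.$$
This is a probability law because $p(u)>0$ implies $q_\Omega(u)>0$. When $a$ is sent under $\tilde{\mathsf P}$, the pair $(\mathbf U(a),Y^n)$ has law $p$. Given $\mathbf U(a)$, the rest of the codebook keeps its original conditional law and is independent of $Y^n$.

For $b\ne a$, let $S=\Omega$ if $b_0\ne a_0$, and let $S=\{k:b_k\ne a_k\}$ otherwise. Then $S\in\mathcal F$, since $N_k=1$ whenever $r_k=0$. Each $S$ arises from at most $2^{nr(S)}$ tuples $b$.

Given $(\mathbf U(a),Y^n)=(u,y)$, the tuple $\mathbf U(b)$ equals $u'=(u'_S,u_{S^c})$ with probability $q_S(u')$. So $b$ passes the decoder's test with conditional probability
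$$\sum_{u'_S:\,(u',y)\in\mathcal A}q_S(u')\le2^{-n(r(S)+\delta)}\sum_{u'_S}p(u'_S|u_{S^c},y)=2^{-n(r(S)+\delta)}.$$
The union bound now gives
$$\tilde{\mathbb E}\,e(a)\le\eta_n:=1-p(\mathcal A)+2^{K-n\delta}\longrightarrow0.$$

*Counting.* Call $a$ *good* for a codebook if $e(a)\le2\eta_n$. By Markov's inequality, $a$ is good with $\tilde{\mathsf P}$-probability at least $1/2$. For large $n$, we also have $\tilde{\mathsf P}\{L(\mathbf U(a))\le\lambda\}\ge3/4$. Undoing the change of measure,
$$\mathsf P\{a\text{ is good}\}\ge\frac1\lambda\,\tilde{\mathsf P}\{a\text{ is good},\ L(\mathbf U(a))\le\lambda\}\ge\frac1{4\lambda}.$$
This holds for every $a$. Under $\mathsf P$, the expected number of good tuples is therefore at least
$$\frac1{4\lambda}\prod_{k\in\Omega}N_k=2^{n(R+\delta)-O(1)}.$$
For large $n$, some codebook has at least $2^{nR}$ good tuples. ∎

### D. Proof of Theorem 3

Assign the messages to distinct tuples supplied by Lemma 2. It remains to deliver $(a_0,a_k)$ to BS $k$.

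(a) Let $a_k$, $k\in\Omega$, consist of pieces $a_{kj}$ of $\lfloor nR_{kj}\rfloor$ bits. The CP sends BS $j$ the piece $a_{00}$ and the pieces $a_{kj}$, $k\in\Omega$. BS $j$ forwards $(a_{0j},a_{kj})$ to each BS $k\ne j$. By (4) the links suffice, and BS $k$ obtains all of $a_0$ and $a_k$.

(b) By (3), $r_0+r_k\le\rho_0+\rho_k$ and $r(\Omega)=\rho(\Omega)$. With $\bar r=r([K])/K$, condition (2) therefore gives
$$r_0+\bar r\le C+(K-1)C_0,\qquad r_0+K\bar r\le KC.\tag{14}$$
Set $t=\min\{C_0,r_0/K\}$. Take $R_{00}=r_0-Kt$, take $R_{0j}=t$ and $R_{jj}=\bar r$ for $j\in[K]$, and set the other rates to zero. Each conference link carries $t\le C_0$. Each CP link carries $r_0-(K-1)t+\bar r$, which is at most $C$ for either value of $t$, by (14). Hence $(r_0,\bar r,\dots,\bar r)$ is routable.

Apply Lemma 2 with $\log N_0=\lfloor nr_0\rfloor-2$ and $\log N_k=\lfloor nr_k\rfloor$ for $k\in[K]$. Since the MAC is symmetric, shifting the roles of the BSs cyclically gives $K$ codes with the same error probability. Concatenate them into one code of length $Kn$ and rate $R$. Its maximal error probability tends to zero.

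Every BS plays each role once. It thus needs at most $Knr_0-2K$ common bits and $\lfloor Kn\bar r\rfloor$ private bits, and the routing in (a) delivers these. Other block lengths are handled by padding, since the strict inequalities in (1) permit a slightly larger $R$. ∎

### E. Proof of Proposition 1

Let $U_0,\dots,U_3$ be independent uniform strings of $\ell_0,\dots,\ell_3$ bits. Take input alphabets $\{0,1\}^{\ell_0+\ell_k}$, maps $X_k=(U_0,U_k)$, and the noiseless MAC $Y=(X_1,X_2,X_3)$. Then $\rho_k=R_k$, and (1) reduces to
$$0<R_k<\ell_k\quad(k\in\Omega),\qquad R<R_0+R_1+R_2+R_3.$$

*Symmetric MAC.* Let every $\ell_k=1$. Let $C_{11}=4$ and $C_{23}=C_{32}=2$, with all other capacities zero. The rates $R_k=0.9$ and $R=3$ satisfy (1) and (2). However, BSs 2 and 3 learn nothing about the message. Hence $Y^n$ is determined by $X_1^n$, and $C^\star\le2$.

*Symmetric links.* Let $(\ell_0,\dots,\ell_3)=(1,12,12,1)$, $C=8$ and $C_0=2$. The rates $(R_0,\dots,R_3)=(0.5,\,11.5,\,11.5,\,0.5)$ and $R=23$ satisfy (1) and (2). However, $Y^n$ is determined by $(W_{11},W_{22},W_{13},W_{23},X_3^n)$. Hence $C^\star\le8+8+2+2+2=22$. ∎

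## References

[1] M. Dikshtein, S. Saeedi Bidokhti, and S. Shamai (Shitz), "Bounds on the capacity of the multiple access diamond channel with cooperating base-stations," arXiv:2205.01748, 2022.

[2] D. Traskov and G. Kramer, "Reliable communication in networks with multi-access interference," in *Proc. IEEE Inf. Theory Workshop*, 2007, pp. 343–348.

[3] W. Kang, N. Liu, and W. Chong, "The Gaussian multiple access diamond channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, pp. 6049–6059, 2015.

[4] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for a class of diamond networks," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014; arXiv:1401.6135.

[5] S. Saeedi Bidokhti and G. Kramer, "Capacity bounds for diamond networks with an orthogonal broadcast channel," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, pp. 7103–7122, 2016.

[6] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, no. 10, pp. 1909–1921, 1980.

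[7] S. Saeedi Bidokhti, G. Kramer, and S. Shamai (Shitz), "Capacity bounds on the downlink of symmetric, multi-relay, single receiver C-RAN networks," arXiv:1702.01828, 2017.

[8] W. Zhao, D. Y. Ding, and A. Khisti, "Capacity bounds for a class of diamond networks with conferencing relays," *IEEE Commun. Lett.*, 2015.

[9] C.-Y. Wang, M. Wigger, and A. Zaidi, "On achievability for downlink cloud radio access networks with base station cooperation," *IEEE Trans. Inf. Theory*, 2018; arXiv:1610.09407.

[10] P. Minero, S. H. Lim, and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, pp. 1509–1523, 2015.

[11] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, pp. 441–445, 1983.

[12] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 44–53, 1989.

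[13] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[14] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[15] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.
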